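# Reducing Two Views Separately: The Dimension of Bilinear Multi-View Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression from two discrete views that are independent given a $k$ dimensional linear hidden state. Foster, Johnson, Kakade and Zhang showed that unlabeled data determine $k^2$ variables whose span contains the Bayes predictor. Each of those variables, however, depends on both views at once. We ask how many features are needed if each view must be reduced on its own and the results combined bilinearly. For a bounded target and excess square loss $\epsilon$, we show that the worst case number of features per view is

$$(1+o(1))\,\frac{k}{(k-1)!}\left(\frac{\log(1/\epsilon)}{2\pi}\right)^{2k-2}\qquad(\epsilon\to0).$$

The upper bound uses only the unlabeled distribution, and it is uniform in the sizes of the views and in their canonical correlations. The lower bound holds even when the target is known in advance. We also show that when $k$ grows, no polynomial in $k$ and $1/\epsilon$ suffices.

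## 1 Introduction

In the two view model of semi-supervised learning, inputs $X^{(1)},X^{(2)}$ and a target $Y$ are independent given a hidden state $H$ of small dimension $k$, and unlabeled pairs are plentiful. Foster et al. [2009] derived two lossless reductions for this model from Canonical Correlation Analysis (CCA). For predictors that are linear in the concatenated views, each view can be replaced by its $k$ canonical variates. For predictors that are linear in the tensor product of the views, $k^2$ projected variables suffice. With discrete views, the second class contains the Bayes predictor.

The first reduction can be applied to each view alone, but the second cannot. This matters whenever the views are encoded separately and later scored by an inner product, as in two-tower retrieval and bilinear fusion. It raises the following question:

*How many features of each view are needed for their products to approximate the Bayes predictor?*

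The procedure we have in mind is:

> 1. From the unlabeled distribution, construct $d$ features of $X^{(1)}$ and $d$ features of $X^{(2)}$.
> 2. Still without labels, project the $k^2$ variables of Foster et al. onto the span of the pairwise products of these features.
> 3. With labeled data, regress $Y$ on the $k^2$ projections.

Algorithm 1: Regression after Separate Reduction

The output is an inner product of two $d$ dimensional vectors, one from each view. No $d$ depending only on $k$ makes the procedure lossless. Our main result determines the least $d$ for loss $\epsilon$, including the leading constant.

### 1.1 Related Work

Ando and Zhang [2007], Lee et al. [2021] and Tosh et al. [2021] show that self-supervised features support linear prediction from a single view, and Lu and Foster [2012] combine three views linearly. Tosh et al. also note that, with $k$ discrete hidden states, the density ratio between the views is exactly a $k$ dimensional inner product. Their comparison with the two view Bayes predictor is useful when the views are redundant, which we do not assume. Li and Bresler [2016] reduce two feature vectors separately, but use labels and allow an arbitrary link function. Products of separately computed features are used in practice, for example by Zadeh et al. [2017].

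The best general bound we know to follow from earlier work comes from quantization. If $H$ takes $k$ values and the model is known, a view can be merged into $d$ symbols with a loss of $O(d^{-2/(k-1)})$ in information about $H$ [Kartowsky and Tal, 2017]. This gives $d=O(\epsilon^{-(k-1)/2})$.

For $k=2$ the posterior is a Cauchy matrix, and the bounds of Beckermann and Townsend [2017] already point to the order $\log^2(1/\epsilon)$. They rely on a displacement equation in one variable. Work on the rank of softmax attention, such as Sui et al. [2026], concerns the exponential of an inner product, whereas our kernel involves its reciprocal.

Our constant is a volume in phase space. Counting eigenvalues of weighted convolution operators in this way goes back to Widom [1963, 1964]. Our lower bound uses coherent states, following Berezin [1972] and Laptev et al. [2016]. Those results do not apply directly, since our kernel is not self-adjoint and our loss is not taken under a product measure. Moreover, our features must serve every model that fits the unlabeled data.

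## 2 Multi-View Assumptions

Each view takes values in a finite set of arbitrary size and is encoded as an indicator vector. We write $x$ and $z$ for values of the two views, and we discard values of probability zero.

**Assumption 1.** (Predictable Linear Hidden State) *We have $|Y|\le1$, and there is a random vector $H\in\mathbb R^k$ given which $X^{(1)},X^{(2)},Y$ are independent. Their conditional means are linear in $H$, and we write*

$$\mathbb E[X^{(1)}|H]=W_1H,\qquad \mathbb E[X^{(2)}|H]=W_2H.$$

*The matrices $W_1$, $W_2$ and $\Sigma=\mathbb E[HH^\top]$ have rank $k$.*

The rank condition is equivalent to the predictability assumption of Foster et al. The state $H$ may be the indicator vector of one of $k$ classes. It may also be continuous, as in a topic model.

Let $P(x,z)$ be the joint law of the views, and let $Q(x,z)$ be the expectation of $Y$ times the indicator of $(x,z)$. The Bayes predictor is $f=Q/P$, which we set to zero where $P=0$. The excess square loss of a predictor $g$ is

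$$\|f-g\|_P^2=\sum_{x,z}P(x,z)\,(f(x,z)-g(x,z))^2 .$$

## 3 CCA and Separate Reductions

Under Assumption 1,

$$P=W_1\Sigma W_2^\top,\qquad Q=W_1\,\mathbb E[YHH^\top]\,W_2^\top. \tag{1}$$

Thus $P$ has rank $k$, and its row and column spaces contain those of $Q$. Let $U_i(x),V_i(z)$ be the uncentered canonical variates and $\lambda_i$ the canonical values. Then $f$ is a linear combination of the ratios

$$\frac{U_i(x)V_j(z)}{\sum_{h=1}^k\lambda_hU_h(x)V_h(z)},\qquad 1\le i,j\le k. \tag{2}$$

These are the $k^2$ variables of Foster et al. It is the denominator that ties the views together.

**Definition.** A *separate reduction of dimension $d$* assigns to each unlabeled law $P$ a space $\mathcal F_1$ of functions of $x$ and a space $\mathcal F_2$ of functions of $z$, each of dimension at most $d$. We let $N_k(\epsilon)$ be the least $d$ for which some separate reduction satisfies

$$\min_{g\in\mathcal F_1\otimes\mathcal F_2}\|f-g\|_P^2\le\epsilon$$

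in every model that obeys Assumption 1 with hidden dimension at most $k$.

The minimizer is the projection of $f$, so it lies in the span of the projections of (2). This is why Algorithm 1 fits only $k^2$ coefficients, however large $d$ is.

## 4 Separate Reduction at High Accuracy

We now state the main theorem. All proofs are in Section 6.

**Theorem 2.** *For each fixed $k\ge2$, as $\epsilon\to0$,*

$$N_k(\epsilon)=(1+o(1))\,\frac{k}{(k-1)!}\left(\frac{\log(1/\epsilon)}{2\pi}\right)^{2k-2}.$$

*The lower bound holds even if $H$ takes only $k$ values, $Y$ is the indicator of one of them, and the features may depend on the whole model.*

For example, two hidden states require $(1+o(1))\log^2(1/\epsilon)/(2\pi^2)$ features per view.

Two views do not identify the hidden state, so one set of features has to serve many different models and targets. The theorem shows that this costs nothing to first order in the worst case. It also shows that continuous hidden states are no harder, to first order, than discrete ones of the same dimension.

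### 4.1 Example: Two Hidden States

Let $x,z\in\{1,\dots,n\}$ and $\tau>1$. Give $(x,z)$ weight $1$ in the first hidden state and weight $\tau^{x+z-n-3/2}$ in the second, and normalize. The posterior of the first state is

$$\frac{1}{1+\tau^{x+z-n-3/2}}.$$

This is a rescaled Cauchy matrix, so it has rank $n$. A lossless separate reduction therefore cannot reduce the dimension at all. In particular, the plain products $U_iV_j$ cannot replace the ratios (2).

The example also shows why we bound $Y$. Let $Y$ be the indicator of the first state, scaled so that $\mathbb EY^2=1$, and take $n=2d$. As $\tau\to\infty$ the posterior tends to a triangular matrix of ones, whose singular values are all at least $1/2$. The first state alone then contributes a limiting excess loss of at least $(n-d)/(4n^2)=1/(16d)$ to any predictor of rank $d$. With only a second moment bound, one needs $\Omega(1/\epsilon)$ features.

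## 5 Separate Reduction with a Large Hidden State

The next theorem allows $k$ to grow.

**Theorem 3.** *The following two statements hold:*

1. *$N_k(\epsilon)\le\binom{k+m}{m}$, where $m=\lfloor\sqrt{k/\epsilon}\rfloor$.*
2. *For integers $j\ge1$ and $k\ge4j+1$, we have $N_k(2^{-10j})\ge\frac12\left(\frac{k}{6j}\right)^j$.*

At any fixed accuracy, the first statement gives $\exp(O(\sqrt k\log k))$ features. Fixing a large $j$ in the second and letting $k\to\infty$ shows that $N_k(\epsilon)$ is not bounded by any polynomial in $k$ and $1/\epsilon$.

## 6 Proofs

Let $r=k-1$. We extend a position $s\in\mathbb R^r$ by $s_k=0$, and a frequency $\xi\in\mathbb R^r$ by $\xi_k=-\sum_{j<k}\xi_j$. Define the norms

$$\operatorname{osc}(s)=\max_{j\le k}s_j-\min_{j\le k}s_j,\qquad |\xi|_+=\sum_{j\le k}\max(\xi_j,0)=\tfrac12\sum_{j\le k}|\xi_j|,$$

and put

$$\Omega_L=\{(s,\xi):\operatorname{osc}(s)+2\pi|\xi|_+\le L\},\qquad \Lambda(L)=(2\pi)^{-r}\operatorname{vol}\Omega_L .$$

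Constants written $C$ or $O(\cdot)$ depend only on $k$.

**Lemma 4.** $\Lambda(L)=\frac{k}{r!}\left(\frac L{2\pi}\right)^{2r}$.

*Proof.* The unit ball of $\operatorname{osc}$ has volume $k$, since each choice of smallest coordinate gives a unimodular image of the unit cube.

In the unit ball of $|\cdot|_+$, a sign pattern with $j$ positive coordinates has volume

$$\int_0^1\frac{u^{j-1}}{(j-1)!}\,\frac{u^{k-j-1}}{(k-j-1)!}\,du=\frac1{r!}\binom{k-2}{j-1}.$$

There are $\binom kj$ such patterns, so Vandermonde's identity gives total volume $\binom{2r}{r}/r!$.

For two norms on $\mathbb R^r$, the set $\{\|s\|+\|\xi\|'\le1\}$ has volume equal to the product of the two unit ball volumes divided by $\binom{2r}r$. Rescaling gives the claim. □

### 6.1 Proof of Theorem 2: Upper Bound

The idea is that Bayes' rule is a convolution in logarithmic coordinates. Near a position $s$, frequency $\xi$ has amplitude about $e^{-\pi|\xi|_+}$, and the pairs that excite all directions there have weight at most about $e^{-\operatorname{osc}(s)}$. So only $(s,\xi)\in\Omega_L$ matter at loss $e^{-L}$. We show that all other configurations cost $o(L^{2r})$ features.

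We may assume that the hidden dimension is exactly $k$. A smaller dimension gives a bound of lower order, and in dimension one $f$ is constant. Let $L$ be large and set

$$\delta=e^{-L},\qquad \ell=\lceil L^{3/4}\rceil,\qquad R=L^{7/8}.$$

We write $u\lesssim v$ for $u\le e^{O(\ell)}v$, and $u\approx v$ if also $v\lesssim u$.

**Normalization.** Fix any model with unlabeled law $P$. The features will depend only on this choice, and not on the true model. By Carathéodory's theorem, its second moment matrix can be written as

$$\Sigma=\sum_{i=1}^Kw_ih_ih_i^\top,\qquad K\le k(k+1)/2+1.$$

Here $w$ is a positive probability vector, and all $W_1h_i$ and $W_2h_i$ are probability vectors.

The space $S=\{(u\cdot h_i)_{i\le K}:u\in\mathbb R^k\}$ has dimension $k$. It contains the nonnegative vectors

$$a^\circ(x)=((W_1h_i)_x)_{i\le K},\qquad b^\circ(z)=((W_2h_i)_z)_{i\le K},$$

and hence also $\mathbf 1=\sum_xa^\circ(x)$. Let $\mu(x)=\|a^\circ(x)\|_1$ and $\nu(z)=\|b^\circ(z)\|_1$. Each has total mass $K$. Define

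$$a=a^\circ/\mu+\delta\mathbf 1,\qquad b=b^\circ/\nu+\delta\mathbf 1,\qquad D(a,b)=\sum_iw_ia_ib_i.$$

Then $a,b\in S\cap[\delta,2]^K$ and $\sum_ia_i=\sum_ib_i=1+K\delta$. With $p=P/(\mu\nu)$ we have $0\le D-p\le3\delta$.

Since $\sum_ia_i$ is constant, $a^\circ/\mu$ is a linear function of $a$, and likewise for $b$. By (1), in the true model $Q/(\mu\nu)=M(a,b)$ for some bilinear form $M$. Moreover $|M|\le p\le D$ at every $(x,z)$. Put $F=M/D$. Then

$$p\,(f-F)^2\le p\,(1-p/D)^2\le D-p,$$

so every $g$ satisfies

$$\|f-g\|_P^2\le6K^2\delta+2\sum_{x,z}\mu(x)\nu(z)\,D\,(F-g)^2. \tag{3}$$

**Charts.** We choose coordinates by maximal volume, as in the theory of valuated matroids [Dress and Wenzel, 1992]. For a $k$-subset $I\subseteq\{1,\dots,K\}$, let $\Delta(I)$ be the absolute determinant of the coordinates in $I$, regarded as linear forms on $S$ in a fixed basis. Call $I$ a *basis* if $\Delta(I)>0$. In that case there are coefficients $c^I_{ij}$ with $u_i=\sum_{j\in I}c^I_{ij}u_j$ for all $u\in S$.

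For positive $u\in S$, put $v_u(I)=\Delta(I)/\prod_{i\in I}u_i$. For a basis $I$ and any $k$-subset $I'$,

$$\frac{v_u(I')}{v_u(I)}=\left|\det\left(c^I_{ij}u_j/u_i\right)_{i\in I',\,j\in I}\right|. \tag{4}$$

Let $J_0$ maximize $\Delta(I)^2\prod_{i\in I}w_i$. The *chart* $J$ of a point $a=a(x)$ is $J_0$ if $v_a(J_0)\ge\frac12\max_Iv_a(I)$. Otherwise it is a maximizer of $v_a$. Write $c_{ij}=c^J_{ij}$. Exchanging one element of $J$ in (4) gives

$$|c_{ij}|\,a_j\le2a_i\qquad(i\le K,\ j\in J). \tag{5}$$

Within a chart, label the elements of $J$ as $1,\dots,k$ and let $s_j=\log(a_j/a_k)$. Then $\operatorname{osc}(s)\le L+1$.

Tile $\mathbb R^r$ by cubes of side $\ell$, and tile these by unit cubes. A *block* is a nonempty set consisting of all $x$ with a given chart and with $s$ in a given large cube. We write $\hat s$ for the center of that cube. *Cells* are defined in the same way from unit cubes. There are $O(L^r)$ cells.

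By (5), $a_i/a_k$ is within a constant factor of $\max_j|c_{ij}|e^{s_j}$. Since $\sum_ia_i$ is constant, it follows that

$$\text{each }a_i\text{ varies by a factor }O(1)\text{ on a cell and }e^{O(\ell)}\text{ on a block.} \tag{6}$$

The main work is an approximation result for one view.

**Lemma 5.** *Each block $A$ carries a space $\mathcal F_A$ of functions on $A$, with $\sum_A\dim\mathcal F_A\le(1+o(1))\Lambda(L)$, such that the following holds. Let $b\in S\cap[\delta,2]^K$, and let $n$ be a linear form with $|n(a)|\le D(a,b)$ on $A$. Then some $g\in\mathcal F_A$ satisfies $D\,(n/D-g)^2\lesssim e^{-L}$ on $A$.*

*Proof of the upper bound.* Let $\mathcal F_1=\bigoplus_A\mathcal F_A$, and construct $\mathcal F_2=\bigoplus_B\mathcal F_B$ in the same way for the second view.

On a product of blocks $A\times B$, (6) gives $D\approx D_{AB}$ for a constant $D_{AB}$. By Lemma 5, each column of $F$ is approximated from $\mathcal F_A$ with squared error $\lesssim e^{-L}/D_{AB}$ at every point. The same holds for each row and $\mathcal F_B$.

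Let $\Pi,\Pi'$ be the orthogonal projections onto these spaces in $L^2(A,\mu)$ and $L^2(B,\nu)$, and take $g=(\Pi\otimes\Pi')F$ on $A\times B$. The identity

$$\mathrm{Id}-\Pi\otimes\Pi'=(\mathrm{Id}-\Pi)\otimes\mathrm{Id}+\Pi\otimes(\mathrm{Id}-\Pi')$$

shows that $A\times B$ contributes $\lesssim e^{-L}\mu(A)\nu(B)$ to (3). Summing gives $\|f-g\|_P^2\le e^{-L+O(\ell)}$. This is at most $\epsilon$ for some $L=(1+o(1))\log(1/\epsilon)$, and Lemma 4 completes the proof. □

To prove Lemma 5, fix a block $A$ with chart $J$, and fix $b$. Write

$$D=\sum_{j\in J}\beta_ja_j,\qquad \beta_j=\sum_iw_ib_ic_{ij},\qquad \bar\beta_j=\sum_iw_ib_i|c_{ij}|.$$

By (5), $\bar\beta_ja_j\le2D$ on $A$. Call $b$ *balanced* on $A$ if, for each $j\in J$, we have $\bar\beta_ja_j>e^{-\ell}D$ somewhere on $A$. In that case (6) gives $\bar\beta_ja_j\approx D$ throughout $A$.

Consider the numbers $\pm\log w_i$ and $\pm\log|c^I_{ij}|$, over all bases $I$ and all nonzero coefficients. They include $0$. Let $\Theta$ be the set of sums of six such numbers, so that $|\Theta|=O(1)$. Call $A$ *exceptional* if at some point of $A$ we have $|s_j-s_{j'}-\theta|<R$ for some $j\ne j'$ and $\theta\in\Theta$. The exceptional blocks lie near $O(1)$ hyperplanes, so they contain $O(L^{r-1}R)$ cells in total.

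**Lemma 6.** *Suppose that $A$ is not exceptional and $b$ is balanced on $A$. Then $J=J_0$, every $\beta_j$ is positive, and $D\lesssim e^{-\operatorname{osc}(\hat s)}$ on $A$.*

*Proof.* Fix a point $a$ of $A$. The nonzero terms of $a_i=\sum_jc_{ij}a_j$ differ pairwise in modulus by factors of at least $e^R$. Hence each row $(c_{ij}a_j/a_i)_{j\in J}$, whose entries sum to one, is within $O(e^{-R})$ of a standard basis vector.

This has two consequences. First, by (4), every ratio $v_a(I')/v_a(J)$ is within $O(e^{-R})$ of $0$ or $1$. Second, the negative terms in

$$\beta_ja_j=\sum_iw_ia_ib_i\,(c_{ij}a_j/a_i)$$

have total size $O(e^{-R})D$. Since $\bar\beta_ja_j\approx D$ and $\ell=o(R)$, we get $\beta_j>0$.

For each $j\in J$, choose $i=i(j)$ with $w_ib_i|c_{ij}|a_j\approx D$. From (5) and $w_ia_ib_i\le D$ we obtain

$$w_ia_ib_i\approx D,\qquad |c_{ij}|a_j\approx a_i .$$

Row $i(j)$ is therefore close to the $j$-th standard basis vector. So $I=\{i(j):j\in J\}$ is a basis, and $v_a(I)\approx v_a(J)$.

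Next expand $b_i=\sum_jc^I_{i,i(j)}b_{i(j)}$ for arbitrary $i$. We have

$$b_{i(j)}\approx \frac{D}{w_{i(j)}\,|c_{i(j),j}|\,a_j}.$$

The logarithms of the moduli of two nonzero terms thus differ by $\theta-(s_j-s_{j'})+O(\ell)$ for some $\theta\in\Theta$. This has absolute value at least $R-O(\ell)$. So one term dominates, and every term has modulus at most $2b_i$. By (4), $v_b(J_0)\le Cv_b(I)$.

For every $k$-subset $I'$,

$$\Delta(I')^2\prod_{i\in I'}w_i=v_a(I')\,v_b(I')\prod_{i\in I'}w_ia_ib_i.$$

The left side is largest at $J_0$. Comparing $J_0$ with $I$ gives

$$1\lesssim\frac{v_a(J_0)}{v_a(J)}\prod_{i\in J_0}\frac{w_ia_ib_i}{D}.$$

Each factor on the right is at most $2$, so each is $\gtrsim1$. The first factor is then within $O(e^{-R})$ of $1$, and the rule for choosing charts forces $J=J_0$. The other factors give

$$D\lesssim\min_{j\in J}a_j\le2e^{-\operatorname{osc}(s)}\lesssim e^{-\operatorname{osc}(\hat s)}.\qquad\square$$

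*Proof of Lemma 5.* We use three kinds of features. The first two rest on the geometric series: if $t>0$ ranges over an interval whose endpoints have bounded ratio, there is a polynomial $G$ of degree $O(m)$ with $|1-tG(t)|\le e^{-m}$ on that interval.

*Exceptional blocks.* On each of their cells, include all polynomials in $a$ of degree at most $CL$. By (6), some $g=nG(D)$ of this form has $|n/D-g|\le e^{-L}$. The points $a$ lie in an affine space of dimension $r$, so the total number of these features is $O(L^{2r-1}R)=o(L^{2r})$.

*One negligible direction.* Let $h\in J$ and let $u$ be a linear form. Suppose that

$$D=D_0+\eta u,\qquad |\eta u|\le e^{-\ell}D\ \text{ on }A, \tag{7}$$

where $\eta$ is a scalar and $D_0$ is a linear combination of the $a_j$ with $j\in J\setminus\{h\}$.

Fix $j_0\in J\setminus\{h\}$, and put $t=D/a_{j_0}$ and $t_0=D_0/a_{j_0}$. On each cell there is a polynomial $G=G(t_0)$ of degree $O(\ell)$ with $|1-t_0G|\le e^{-\ell}$. Hence $|1-tG|\le5e^{-\ell}$. With $m=\lceil2L/\ell\rceil$, the function

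$$g=\frac{n}{a_{j_0}}\,G\sum_{i<m}(1-tG)^i$$

satisfies $|n/D-g|\le(5e^{-\ell})^m\le e^{-L}$.

Apart from the linear factor $n/a_{j_0}$, this function has degree less than $m$ in $u/a_{j_0}$. It has degree $O(L)$ in the $r-1$ ratios $a_j/a_{j_0}$ with $j\ne h,j_0$. So it lies in a space of dimension $O(L^r/\ell)$ that does not depend on $b$ or $n$.

On every cell, include these spaces for the $k$ choices $(h,u)=(h,a_h)$. They handle every $b$ that is not balanced.

Now put $\alpha_j=e^{s_j-\hat s_j}\in[e^{-\ell/2},e^{\ell/2}]$. Call $A$ *flat* if some $\rho\in\mathbb R^k$ with $\|\rho\|_\infty=1$ satisfies $|\rho\cdot\alpha|\le e^{-2\ell}$ on $A$. For a flat block, fix such a $\rho$, with its sign chosen so that $\rho_h=1$ for some $h$. Then (7) holds for every $b$, with

$$u=\sum_j\rho_je^{-\hat s_j}a_j,\qquad \eta=\beta_he^{\hat s_h}.$$

Indeed, $|\eta u|=|\beta_h|a_h|\rho\cdot\alpha|/\alpha_h\le2e^{-3\ell/2}D$. One more space per cell therefore handles flat blocks. Altogether there are $O(L^{2r}/\ell)=o(L^{2r})$ features of this second kind.

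*Fourier features.* It remains to treat a balanced $b$ on a block that is neither exceptional nor flat. By Lemma 6 the chart is $J_0$, and $n/D=\Phi(s-\hat s)$, where

$$\Phi(y)=\frac{\sum_{j\le k}\rho_je^{y_j}}{\sum_{j\le k}q_je^{y_j}}$$

for some $\rho\in\mathbb R^k$ and a positive probability vector $q$. On $A$ we have $|\rho\cdot\alpha|\le q\cdot\alpha\le e^{\ell/2}$. Since $A$ is not flat, $\|\rho\|_\infty\le e^{5\ell/2}$.

If $\operatorname{osc}(y')\le\pi-1/L$, the terms of the denominator at $y+\mathrm iy'$ lie in a sector of angle $\pi-1/L$. Its modulus is then at least $\sin(1/(2L))$ times its value at $y$. So $\Phi$ is holomorphic there, and

$$|\Phi(y+\mathrm iy')|\lesssim e^{2\|y\|_1}. \tag{8}$$

Let $T=\ell+2\sqrt L$, and define the entire window

$$\chi(y)=\prod_{j\le r}\chi_1(y_j),\qquad \chi_1(t)=\pi^{-1/2}\int_{-T/2}^{T/2}e^{-(t-u)^2}du.$$

For real $t,t'$ it satisfies

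$$|\chi_1(t+\mathrm it')|\le e^{t'^2}\chi_1(t),\qquad \chi_1(t)\le e^{-\max(|t|-T/2,\,0)^2}.$$

Also $1-\chi_1(t)\le e^{-L}$ for $|t|\le\ell/2$.

Consider the periodic function $\Psi(y)=\sum_{m\in\mathbb Z^r}(\chi\Phi)(y+Tm)$. If $\|y\|_\infty\le\ell/2$ and $m_j\ne0$, then

$$\chi_1(y_j+Tm_j)\le e^{-L-(|m_j|-1)^2T^2}.$$

Together with (8), this gives $|\Psi-\Phi|\lesssim e^{-L}$ on that cube.

The Fourier coefficient of $\Psi$ at $\xi\in(2\pi/T)\mathbb Z^r$ is $T^{-r}\int\chi(y)\Phi(y)e^{-\mathrm i\xi\cdot y}dy$. Shift the contour by $\mathrm iy'$, where

$$y'_j=(\pi-1/L)\left(\mathbf 1\{\xi_k>0\}-\mathbf 1\{\xi_j>0\}\right).$$

Since $\xi\cdot y'=-(\pi-1/L)|\xi|_+$, the coefficient has modulus $\lesssim e^{-(\pi-1/L)|\xi|_+}$.

Keep the frequencies with $(\hat s,\xi)\in\Omega_L$, and let $g$ be the resulting partial sum. Summing the other coefficients gives

$$|\Phi-g|^2\lesssim e^{-L+\operatorname{osc}(\hat s)}.$$

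By Lemma 6, $D\,(\Phi-g)^2\lesssim e^{-L}$, as required.

The retained frequencies form a symmetric set, so they give an equal number of real features. For one block this number is

$$(T/2\pi)^r\left(\operatorname{vol}\{\xi:(\hat s,\xi)\in\Omega_L\}+O(L^{r-1})\right).$$

We sum over the $O((L/\ell)^r)$ cubes of the single chart $J_0$. Since $T/\ell\to1$ and $\ell/L\to0$, this Riemann sum is at most $(1+o(1))\Lambda(L)$. □

### 6.2 Proof of Theorem 2: Lower Bound

We start with continuous views $s,t\in\mathbb R^r$. Let $\sigma_h(s)=e^{s_h}/\sum_{j\le k}e^{s_j}$, and let $m(s)$ be the probability density proportional to $(1+|s|)^{-k}$. Give $(h,s,t)$ density proportional to

$$\sigma_h(s)\,\sigma_h(-t)\,m(s)\,m(t),\qquad h\in\{1,\dots,k\}.$$

The total mass of this expression is at most one. The views are independent given $h$, and for $Y=\mathbf 1\{h=k\}$ the Bayes predictor is $f(s,t)=\sigma_k(s-t)$.

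Quantize both views by increasing finite partitions that generate the Borel sets. The $k$ conditional densities of each view are linearly independent, so Assumption 1 holds for all sufficiently fine partitions. By martingale convergence, we may also take the quantized Bayes predictor within $\sqrt\epsilon$ of $f$ in $L^2$.

Suppose that $d$ features per view achieve excess loss $\epsilon$ in this finite model. Then there are bounded functions $\phi_j,\psi_j$ with

$$\mathbb E\Big(f(s,t)-\sum_{j\le d}\phi_j(s)\psi_j(t)\Big)^2\le4\epsilon. \tag{9}$$

Write $\bar s=\frac1k\sum_js_j$, and let $\gamma(s)=e^{\bar s}/\sum_je^{s_j}$ be the geometric mean of the $\sigma_h(s)$. The next lemma inverts convolution with $\gamma$ on Gaussian wave packets.

**Lemma 7.** *Let $G_\omega(s)=e^{-|s|^2+\mathrm i\omega\cdot s}$ for $\omega\in\mathbb R^r$. There is a function $E_\omega$ with $\gamma*E_\omega=G_\omega$ such that, for each $\lambda>0$,*

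$$|E_\omega(t)|\le C_\lambda(1+|\omega|)^{C_\lambda}\,e^{\pi|\omega|_+-\lambda|t|}.$$

*Proof.* Substituting $e^{s_j}$ as the variables of integration turns the Fourier transform of $\gamma$ into a Dirichlet integral:

$$\hat\gamma(\xi)=\int\gamma(s)e^{-\mathrm i\xi\cdot s}ds=\prod_{j\le k}\Gamma(1/k-\mathrm i\xi_j).$$

Its reciprocal is entire. For $|\operatorname{Im}\xi|\le\lambda$, Stirling's formula gives

$$|1/\hat\gamma(\xi)|\le C_\lambda(1+|\xi|)^{C_\lambda}e^{\pi|\operatorname{Re}\xi|_+}.$$

Let $E_\omega$ be the inverse Fourier transform of $\hat G_\omega/\hat\gamma$, where $\hat G_\omega(\xi)=\pi^{r/2}e^{-(\xi-\omega)\cdot(\xi-\omega)/4}$. For $t\ne0$, shift the contour by $\mathrm i\lambda t/|t|$. The bound follows from $|\operatorname{Re}\xi|_+\le|\omega|_++|\operatorname{Re}\xi-\omega|_+$ and the Gaussian decay of $\hat G_\omega$. □

*Proof of the lower bound.* By the arithmetic-geometric mean inequality, the density of $(s,t)$ is at least $\gamma(s)m(s)\gamma(-t)m(t)$. Also $f(s,t)=e^{-\bar s}\gamma(s-t)e^{\bar t}$. Put

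$$A(s)=e^{-\bar s}\sqrt{\gamma(s)m(s)},\qquad B(t)=e^{\bar t}\sqrt{\gamma(-t)m(t)}.$$

By (9), the operator on $L^2(\mathbb R^r)$ with kernel $A(s)\gamma(s-t)B(t)$ is within $2\sqrt\epsilon$, in Hilbert–Schmidt norm, of an operator of rank at most $d$.

The functions $\log A$ and $\log B$ are $\kappa$-Lipschitz for some $\kappa=O(1)$, and

$$A(s)B(s)\ge k^{-1}m(s)\,e^{-\operatorname{osc}(s)/2}. \tag{10}$$

Define $\tilde A$ by $1/\tilde A(s)=\int A(u)^{-1}e^{-|s-u|^2/2}du$. Then $\tilde A\le CA$. So, for the operator $\mathcal T$ with kernel $\tilde A(s)\gamma(s-t)B(t)$, there is an orthogonal projection $\Pi$ of rank at most $d$ with

$$\|(\mathrm{Id}-\Pi)\mathcal T\|\le C\sqrt\epsilon. \tag{11}$$

Consider the unit vectors $v_{c,\omega}(s)=\pi^{-r/4}e^{-|s-c|^2/2+\mathrm i\omega\cdot s}$. Completing the square gives

$$\frac{v_{c,\omega}(s)}{\tilde A(s)}=\pi^{-r/4}\int A(u)^{-1}e^{-|u-c|^2/4}\,e^{\mathrm i\omega\cdot(u+c)/2}\,G_\omega\Big(s-\frac{u+c}2\Big)\,du.$$

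Let $w$ be the function obtained from the right side by replacing $G_\omega$ with $E_\omega$ and dividing by $B$. Then $\mathcal Tw=v_{c,\omega}$.

Apply Lemma 7 with $\lambda=\kappa+1$, together with the Lipschitz bound

$$A(u)^{-1}B(t)^{-1}\le\frac{e^{\kappa|u-c|+\kappa|t-c|}}{A(c)B(c)}.$$

This yields

$$|w(t)|\le \frac{C(1+|\omega|)^Ce^{\pi|\omega|_+}}{A(c)B(c)}\,e^{-|t-c|}.$$

Let $L=\log(1/\epsilon)$. For $(c,\omega)\in\Omega_{L-\sqrt L}$, (10) gives $\|w\|\le CL^Ce^{(L-\sqrt L)/2}$. By (11), $\|\Pi v_{c,\omega}\|^2=1-o(1)$ uniformly on this region.

Plancherel's theorem gives $\iint|\langle\phi,v_{c,\omega}\rangle|^2\,dc\,d\omega=(2\pi)^r\|\phi\|^2$ for every $\phi$. Summing over an orthonormal basis of the range of $\Pi$, we conclude that

$$d\ge(2\pi)^{-r}\iint\|\Pi v_{c,\omega}\|^2\,dc\,d\omega\ge(1-o(1))\,\Lambda(L-\sqrt L).$$

Lemma 4 completes the proof. □

### 6.3 Proof of Theorem 3

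*Proof of the first statement.* The conditional laws $P(\cdot|z)$ span a space of dimension at most $k$. Choose among them a basis of maximal volume, that is, a barycentric spanner [Awerbuch and Kleinberg, 2008]. By Cramer's rule, every $P(\cdot|z)$ has coefficients in $[-1,1]$ in this basis. Hence $\rho(x)=\max_zP(x|z)$ satisfies $\sum_x\rho(x)\le k$.

Put

$$t=\frac{P(x,z)}{\rho(x)P(z)}\in[0,1],\qquad t'=\frac{Q(x,z)}{\rho(x)P(z)}.$$

By (1), both are bilinear in $k$ functions of $x$ and $k$ functions of $z$ that depend only on $P$. Let $\mathcal F_1,\mathcal F_2$ be the polynomials of degree at most $m$ in these functions. Each space has dimension at most $\binom{k+m}m$.

We use a residual polynomial familiar from accelerated iterative methods [Hanke, 1991]. With $T_{2m+1}$ the Chebyshev polynomial, let

$$q(t)=\frac{(-1)^m\,T_{2m+1}(\sqrt t)}{(2m+1)\sqrt t}.$$

It has degree $m$, with $q(0)=1$ and $tq(t)^2\le(2m+1)^{-2}$ on $[0,1]$. Since $(1-q(t))/t$ is a polynomial, $g=t'\,(1-q(t))/t$ lies in $\mathcal F_1\otimes\mathcal F_2$. Wherever $P>0$ we have $f-g=fq(t)$. Therefore

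$$\|f-g\|_P^2\le\sum_{x,z}\rho(x)P(z)\,tq(t)^2\le\frac k{(2m+1)^2}\le\epsilon.\qquad\square$$

*Proof of the second statement.* The construction is a two view version of the tribes function, whose Fourier spectrum was used for lower bounds by Mansour [1995]. Let $q=\lfloor\sqrt{(k-1)/j}\rfloor\ge2$ and $n=jq$. Each view is a string in $\mathbb Z_q^n$, and the hidden states are as follows:

- With probability $1/(j+1)$ the state is $0$, and the views are independent and uniform.
- For each position $i$ and symbol $v$, with probability $1/((j+1)q^2)$ the state is $(i,v)$. The views are then independent and uniform among the strings with $v$ in position $i$.

There are $jq^2+1\le k$ states. To ensure the rank condition, independently replace each view, with probability $1/4$, by a new symbol naming the state. Let $Y$ be the indicator of state $0$.

If strings $x,z$ agree in $M$ positions, then

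$$P(x,z)=\frac9{16}\cdot\frac{1+M}{(j+1)\,q^{2n}},\qquad f(x,z)=\frac1{1+M}=\int_0^1\prod_{i\le n}\big(1-u\,\mathbf 1\{x_i=z_i\}\big)\,du.$$

The matrix $q^{-n}f$ on strings depends only on $x-z$, so the characters of $\mathbb Z_q^n$ diagonalize it. A character with exactly $j$ nontrivial coordinates has singular value

$$\int_0^1(u/q)^j(1-u/q)^{n-j}\,du\ge\frac{(4q)^{-j}}{j+1},$$

where we used $(1-1/q)^q\ge1/4$. There are $\binom{jq}j(q-1)^j\ge(q^2/2)^j$ such characters.

By the Eckart–Young theorem, any $g$ of rank at most $\frac12(q^2/2)^j$ has excess loss at least

$$\frac9{16(j+1)}\cdot\frac12\Big(\frac{q^2}2\Big)^j\frac{(4q)^{-2j}}{(j+1)^2}=\frac{9}{32}\cdot\frac{32^{-j}}{(j+1)^3}>2^{-10j}.$$

Finally, $q\ge\frac23\sqrt{(k-1)/j}$ gives $q^2/2\ge k/(6j)$. □

## 7 Discussion

The canonical variates of each view retain all of its information about the hidden state, but Bayes' rule combines them by a division. Theorem 2 gives the dimension that a bilinear predictor needs in order to imitate that division. In the worst case, features computed without labels attain the same leading constant as features designed for a known target.

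Our results concern population quantities. We have not bounded the unlabeled sample size or the computation needed to construct the features. The two bounds of Theorem 3 also remain far apart, and we do not know whether $N_k(\epsilon)$ is polynomial in $k$ for each fixed $\epsilon$.

## References

R. K. Ando and T. Zhang. Two-view feature generation model for semi-supervised learning. In *ICML*, 2007.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38, 2017.

F. A. Berezin. Covariant and contravariant symbols of operators. *Math. USSR Izvestiya*, 6, 1972.

A. Dress and W. Wenzel. Valuated matroids. *Adv. Math.*, 93, 1992.

D. P. Foster, R. Johnson, S. M. Kakade, and T. Zhang. Multi-view dimensionality reduction via canonical correlation analysis. Technical report, 2009.

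M. Hanke. Accelerated Landweber iterations for the solution of ill-posed equations. *Numer. Math.*, 60, 1991.

A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. In *ISIT*, 2017.

A. Laptev, L. Schimmer, and L. A. Takhtajan. Weyl type asymptotics and bounds for the eigenvalues of functional-difference operators for mirror curves. *Geom. Funct. Anal.*, 26, 2016.

J. D. Lee, Q. Lei, N. Saunshi, and J. Zhuo. Predicting what you already know helps: Provable self-supervised learning. In *NeurIPS*, 2021.

Y. Li and Y. Bresler. Joint dimensionality reduction for two feature vectors. arXiv:1602.04398, 2016.

Y. Lu and D. P. Foster. Optimal weighting of multi-view data with low dimensional hidden states. arXiv:1209.5477, 2012.

Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *J. Comput. Syst. Sci.*, 50, 1995.

Y. Sui, J. Zhang, and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

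C. Tosh, A. Krishnamurthy, and D. Hsu. Contrastive learning, multi-view redundancy, and linear models. In *ALT*, 2021.

H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.*, 109, 1963. Part II, *Arch. Rational Mech. Anal.*, 17, 1964.

A. Zadeh, M. Chen, S. Poria, E. Cambria, and L.-P. Morency. Tensor fusion network for multimodal sentiment analysis. In *EMNLP*, 2017.
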